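# Minimax Short-Term Forecast for Locally Stationary Functional Time Series without Uniform Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The auto-regressive forecasting theory for locally stationary functional time series rests on a uniform positive definiteness condition for rescaled basis scores. We determine the minimax forecasting rates without it. We consider short-memory series, subject to moment conditions, whose data generating mechanism is $\beta$-Hölder in time, $\beta\ge1$, and whose covariance eigenvalues are $O(k^{-\alpha})$, $\alpha>1$. A one-step forecast is compared with the best linear predictor in a fixed ellipsoid of Hilbert–Schmidt kernels that decay sufficiently fast over the lags. At a given time, the minimax excess risk has exact order
$$n^{-2/3}+n^{-1/(1+1/\alpha+1/\beta)},$$
so no amount of smoothness improves on $n^{-2/3}$. The rate is attained by a basis-free forecast with an operator-valued bandwidth. For the risk averaged over time, the first term disappears. Under a basis-free form of uniform positive definiteness and relative smoothness, the rate becomes $n^{-1/(1+1/\alpha+1/(2\beta))}$.

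## 1 Introduction

Daily curves of network traffic, electricity load or pollution are usually produced by a mechanism that drifts over time. A forecaster therefore faces two difficulties. Old curves gradually lose their relevance, and the covariance operator of a curve has no bounded inverse.

Cui and Zhou [6] built a forecasting theory for this situation. They expand the curves in a fixed basis and divide each score by its average standard deviation. They then assume that the rescaled vectors are uniformly positive definite in covariance (UPDC) and have smoothly varying autocovariances. This yields a functional auto-regressive (AR) approximation and a double-sieve forecast, whose error bound approaches $\log n/n$ for very smooth series. They do not give lower bounds.

These conditions keep the two difficulties apart, because they force the variance of every linear functional of the data to stay within a fixed factor over time. This excludes, in every basis, curves whose roughness drifts (Example 2). The aim of this article is to find out how accurately one can forecast when the two difficulties interact.

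Our main contribution is the following set of exact rates. They hold under the smoothness, eigenvalue, memory and moment conditions of Section 2.1, relative to the ellipsoid of predictors in Section 2.2. In each row the minimax excess risk has order $n^{-1/\rho}$, with no logarithmic gap.

| Setting | $\rho$ |
|---|---|
| No UPDC, at a given time (Theorem 1) | $1+\max\{1/\alpha+1/\beta,\ 1/2\}$ |
| No UPDC, averaged over time (Theorem 2) | $1+1/\alpha+1/\beta$ |
| UPDC and relative smoothness, at a given time (Theorem 3) | $1+1/\alpha+1/(2\beta)$ |

Thus degeneracy has two separate costs. It halves the usable smoothness in time. It also creates a barrier at $n^{-2/3}$, which a time-averaged criterion does not detect. The barrier is already present for Gaussian series that depend affinely on time. Up to an arbitrarily slowly vanishing factor, it binds infinitely often for a single fixed mechanism (Proposition 1).

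Methodologically, we smooth covariances, since the AR coefficients need not be uniformly smooth. A direction whose variance has recently collapsed must be estimated from a short window, while stable directions need a long one. These directions are unknown, and covariance operators at different times do not commute. We therefore combine nested windows with operator weights computed from the data. The procedure needs no basis, eigenvalue gaps or mixing condition.

For stationary curves, prediction theory goes back to Bosq [3]; see also Aue et al. [1]. Mas and Roche [17] recently obtained minimax rates for the stationary functional AR(1) model. Locally stationary curves are studied in [14, 22] and [6].

For scalar locally stationary series with a spectral density bounded below, the rate $n^{-2\beta/(2\beta+1)}$ is established in [11, 19]. The AR approximations of Ding and Zhou [9] and of Ding, Qian and Wang [8] assume UPDC. In finite-dimensional regression, Brock and Nagler [4] compare discrepancy bounds, which are of first order in the drift, with second-order bounds for well-conditioned designs. Our lower bounds show that first-order drift cannot be avoided in the present class. Combining windows with scalar weights is a classical idea [2, 16], as are entrywise bandwidths [18] and the effect of a degenerate design on pointwise rates [10]. To our knowledge, the rates above and the estimator of Section 3.2 are new.

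Section 2 states the model and the main theorems. Section 3 constructs the forecasts, and Section 4 summarizes their implementation. All proofs are in the Appendix.

## 2 Minimax theory for locally stationary functional time series

Let $\mathbb H=\mathcal L^2([0,1])$. We write $|\cdot|$ for any Hilbert norm, including the Hilbert–Schmidt norm, and $\|\cdot\|$ for the operator norm. Put $\|U\|_p=(\mathbb E|U|^p)^{1/p}$, $\operatorname{Var}U=\|U-\mathbb EU\|_2^2$ and $(x\otimes z)v=\langle z,v\rangle x$.

A positive trace-class operator $K$ has eigenvalues $\mu_1(K)\ge\mu_2(K)\ge\cdots$. The sum $\operatorname{tail}_k(K)=\sum_{l>k}\mu_l(K)$ is the minimum of $\operatorname{tr}(P^\perp K)$ over orthogonal projections $P$ of rank at most $k$.

Let $\ell=\lceil\beta\rceil-1$. The $\mathcal C^\beta$ norm of a function is the largest of the sup norms of its derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constant of the last one. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters below. Between operators they refer to quadratic forms. Throughout, $n$ is sufficiently large.

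### 2.1 Locally stationary functional time series

We use the physical representation of [6, 23]. Let $\eta_i$ be i.i.d. and $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$. Let $Y_i(t)=H(t,\mathcal F_i)$ be centered random elements of $\mathbb H$, and
$$Y_i=Y_i(t_i),\qquad t_i=i/n,\qquad 1\le i\le n.$$
Fix $\alpha>1$, $\beta\ge1$, $\tau\ge2\beta$, $L\ge2$, and finite constants $\kappa_p\ge\sqrt p$ for $p\ge2$.

**Assumption 1.** With respect to $\|\cdot\|_2$, the map $t\mapsto Y_0(t)$ has $\mathcal C^\beta$ norm at most $L$ on $[0,1]$.

**Assumption 2.** For all $t$ and $k$, $\mu_k(\operatorname{Cov}Y_0(t))\le Lk^{-\alpha}$.

**Assumption 3.** For all $t$ and $g\ge1$, replacing every $\eta_s$ with $s\le-g$ by an independent copy changes $Y_0(t)$ by at most $Lg^{-\tau}$ in $\|\cdot\|_2$.

**Assumption 4.** Let $\mathcal S_n$ consist of the variables $\sum_{i\le n}\langle Y_i,v_i\rangle$ with deterministic $v_i\in\mathbb H$. For all $n$ and all $\xi,\xi_1,\dots,\xi_n\in\mathcal S_n$,

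(a) $\|\xi\|_p\le\kappa_p\|\xi\|_2$ for every $p\ge2$;

(b) $\operatorname{Var}(\sum_i\xi_iY_i)\le L\sum_i\|\xi_i\|_2^2$.

Let $\mathcal P$ be the class of mechanisms satisfying Assumptions 1–4. Assumption 1 concerns derivative processes as in [7], and Assumption 3 is the approximability condition of [13]. Assumption 2 is only an upper bound, so eigenfunctions may move and eigenvalues may cross or vanish. Assumption 4(b) plays the role of a fourth-order cumulant condition.

**Example 1.** Let $Y_i(t)=\sum_{m\ge0}A_m(t)\eta_{i-m}$ with bounded operators $A_m(t)$ and centered Hilbert-valued innovations. Suppose that each $L^p$ norm of $\langle\eta_0,v\rangle$ is bounded by a multiple of its $L^2$ norm, uniformly in $v$. If $\sum_m\sup_t\|A_m(t)\eta_0\|_2<\infty$, then Assumption 4 holds with suitable constants (Lemma 1). The filter need not be invertible.

For comparison, we also consider the subclass $\mathcal P_0\subset\mathcal P$ satisfying the next condition.

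**Assumption 5 (UPDC and relative smoothness).** For every finite family $(v_i)$ in $\mathbb H$, the function $V(t)=\operatorname{Var}\sum_i\langle Y_i(t),v_i\rangle$ has $\mathcal C^\beta$ norm at most $L\min_tV(t)$.

Assumptions 3–6 of [6], with constants uniform in the truncation level, imply this condition for some $L$, with $\beta$ equal to their $d_2$. Indeed, they bound $V$ and its $d_2$th derivative from above by a multiple of the squared norm of the rescaled coefficients of $(v_i)$. Their Proposition 1 bounds $V$ from below in the same way.

**Example 2.** Let $Y_i(t)=\sum_kk^{-s(t)}z_{ik}e_k$, with orthonormal $e_k$, i.i.d. standard normal $z_{ik}$, and a smooth non-constant $s>\alpha/2$. Assumptions 1–4 hold for some $L$. Assumption 5 fails for every $L$, as one sees by testing against $e_k$ and letting $k\to\infty$.

### 2.2 Minimax forecasting rates

Fix lag weights $w_j\ge0$ such that
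$$w_1>0,\qquad w_j=O(j^{-\tau}),\qquad \sum_{j\ge1}w_j^{2/\alpha}<\infty.$$
Finitely supported and geometrically decaying weights qualify. Let $\Psi$ be the set of sequences of integral operators $\psi_j=w_j\theta_j$ with $\sum_j|\theta_j|^2\le1$. The *excess risk* of a measurable forecast $f=f(Y_1,\dots,Y_{T-1})$ is
$$\mathcal E_T(f)=\mathbb E|Y_T-f|^2-\inf_{\psi\in\Psi}\mathbb E\Big|Y_T-\sum_{j=1}^{T-1}\psi_jY_{T-j}\Big|^2 .$$
If the best linear predictor has kernels in $\Psi$, this is the excess over that predictor. We do not assume that it does. Some bound on the kernels is necessary: without one, the minimax excess risk does not tend to zero, even for stationary Gaussian series (Appendix B.1).

**Theorem 1.** For $\alpha>1$ and $\beta\ge1$,
$$\inf_f\sup_{\mathcal P}\mathcal E_n(f)\asymp\max\big\{n^{-2/3},\ n^{-1/(1+1/\alpha+1/\beta)}\big\}.$$

The next theorem concerns rolling forecasts. Its rate is strictly faster exactly when $1/\alpha+1/\beta<1/2$.

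**Theorem 2.** For $\alpha>1$ and $\beta\ge1$,
$$\inf_{(f_T)}\sup_{\mathcal P}\frac2n\sum_{n/2<T\le n}\mathcal E_T(f_T)\asymp n^{-1/(1+1/\alpha+1/\beta)}.$$

The third theorem identifies what Assumption 5 is worth.

**Theorem 3.** For $\alpha>1$ and $\beta\ge1$,
$$\inf_f\sup_{\mathcal P_0}\mathcal E_n(f)\asymp n^{-1/(1+1/\alpha+1/(2\beta))}.$$

All three lower bounds use Gaussian time-varying functional AR(1) series whose conditional mean has its kernel in $\Psi$. They are therefore not caused by misspecification.

As $\alpha\to\infty$, the exponent in Theorem 3 tends to $2\beta/(2\beta+1)$. The corresponding limit in [6, Corollary 3] is $(2\beta-1)/(2\beta+1)$. The two settings are not nested, since we require more moments, smoothness of the process itself, and $\tau\ge2\beta$.

The hardest mechanism in Theorem 1 may depend on $n$. In infinite dimensions, however, one mechanism can contain hard directions at infinitely many scales.

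**Proposition 1.** Let $(f_n)$ be any forecasts, and let $0<\delta_n\to0$. There is a single Gaussian mechanism in $\mathcal P$ for which
$$\limsup_{n\to\infty}\frac{\mathcal E_n(f_n)}{\delta_nn^{-2/3}}=\infty.$$
It is 1-dependent and affine in $t$. Its covariance operators are injective, with geometrically decaying eigenvalues.

**Remark 1.** Suppose that the weights and the bound in Assumption 3 decay geometrically. Then Assumption 4(b) can be dropped from Theorem 1, at the cost of a factor $\log n$ in the upper bound. This is convenient for nonlinear models, and is proved in Appendix B.2.

## 3 Optimal short-term forecasts

Let $\lambda$ be the right-hand side of the theorem under consideration, and put
$$N=\lceil\lambda^{-1/\alpha}\rceil,\qquad b=\lceil\lambda^{-1/\beta}\rceil.$$
Here $b$ is the AR order, and $N$ bounds an effective dimension in the sense of [5]. For Theorems 1 and 2, let $h=\lambda^{1/\beta}$ and $m_0=\lceil n\min(h,\sqrt\lambda)\rceil$. For Theorem 3, let $h=\lambda^{1/(2\beta)}$ and $m_0=\lceil nh\rceil$. In all cases,
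$$nh\lambda\gtrsim N,\qquad\lambda\ge1/n,\qquad b^{-\tau}\le\lambda^2,\qquad b=o(m_0).\tag{1}$$

### 3.1 From covariance estimation to prediction

Define
$$X_i=(w_1Y_{i-1},\dots,w_bY_{i-b}),\qquad Z_i=(Y_i,X_i),\qquad M_i=\mathbb E\,X_i\otimes Z_i=(D_i,\Gamma_i),$$
where $D_i=\mathbb E\,X_i\otimes Y_i$ and $\Gamma_i=\operatorname{Cov}X_i$.

Fix $n/2<T\le n$. Each of our estimators $\widehat M=(\widehat D,\widehat\Lambda)$ of $M_T$ is a function of $Y_1,\dots,Y_{T-2b}$, and lies in the span of the $X_i\otimes Z_{i'}$ with $i,i'\le T-2b$. The operator $\widehat\Lambda$ need not be positive or symmetric. We take a measurable solution $\widehat\theta:\mathbb H\to\mathbb H^b$ of the regularized Yule–Walker equation
$$(\widehat\Lambda+\nu)\widehat\theta=\widehat D,\qquad|\widehat\theta|\le1,\qquad\nu\ge0,\qquad\nu(1-|\widehat\theta|)=0,\tag{2}$$
and forecast $Y_T$ by $\widehat\theta^*X_T$. The relevant loss for $\widehat M$ is
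$$\mathsf L_T(\widehat M)=\mathbb E\min\big\{1,\ |(\Gamma_T+\lambda)^{-1/2}(\widehat M-M_T)|^2\big\}.$$

**Proposition 2.** Equation (2) has a solution, and $\mathcal E_T(\widehat\theta^*X_T)\lesssim\lambda+\mathsf L_T(\widehat M)$ uniformly over $\mathcal P$.

### 3.2 An operator-valued bandwidth

A *block* $I$ is a set of consecutive indices. Let $\Gamma_I$ and $\widehat\Gamma_I$ be the averages over $I$ of $\Gamma_i$ and of $X_i\otimes X_i$.

Let $J$ be the largest integer with $2^J\le\max(1,h/\sqrt\lambda)$. For $0\le j\le J$, let $I_j$ be the block of length $m_j=2^jm_0$ ending at $T-2b$. Fit a polynomial of degree $\ell$ in $t_i$ to $X_i\otimes Z_i$, $i\in I_j$, by least squares. Call its value at $t_T$ the estimate $\widehat M_j$.

Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. With $\widehat\Sigma=\widehat\Gamma_{I_0}+\lambda$, set
$$\widehat U_j=\widehat\Sigma^{1/2}\,\phi\big(\widehat\Sigma^{-1/2}\widehat\Gamma_{I_j}\widehat\Sigma^{-1/2}\big)\,\widehat\Sigma^{-1/2},\qquad
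\widehat M=\widehat M_0+\sum_{j=1}^J\widehat U_j(\widehat M_j-\widehat M_{j-1}).\tag{3}$$
The update from a longer window is thus accepted only in directions whose variance over that window is not much larger than their current regularized variance.

**Proposition 3.** With the tuning for Theorem 1, the estimator (3) satisfies $\mathsf L_T(\widehat M)\lesssim\lambda$, uniformly over $\mathcal P$ and $n/2<T\le n$.

Under Assumption 5, one window suffices.

**Proposition 4.** With the tuning for Theorem 3, $\mathsf L_n(\widehat M_0)\lesssim\lambda$ uniformly over $\mathcal P_0$.

### 3.3 Rolling forecasts

If $\beta\le2$, Theorems 1 and 2 have the same rate, and we use (3) at each time. Suppose that $\beta>2$, and let $Q=\lceil h/\sqrt\lambda\rceil$. Tile the time axis with blocks $\mathcal I_1,\mathcal I_2,\dots$ of length $m_0$, separated by gaps of length $2b$. Put $\Omega_r=(\widehat\Gamma_{\mathcal I_{r-1}}+\lambda)^{-1}$.

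For a target $T$, let $\mathcal I_q$ be the last block that ends by $T-2b$, and let $q_0=Q\lfloor q/Q\rfloor$. Let $\widehat\pi_q$ minimize
$$\sum_{q_0-Q<r\le q}\ \sum_{i\in\mathcal I_r}\big|\Omega_r^{1/2}\{X_i\otimes Z_i-\pi(t_i)\}\big|^2\tag{4}$$
over polynomials $\pi$ of degree at most $\ell$ with Hilbert–Schmidt coefficients. Estimate $M_T$ by $\widetilde M_T=\widehat\pi_q(t_T)$.

**Proposition 5.** For $\beta>2$ and the tuning for Theorem 2, $\sum_{n/2<T\le n}\mathsf L_T(\widetilde M_T)\lesssim n\lambda$ uniformly over $\mathcal P$.

Propositions 2–5 give the upper bounds in Theorems 1–3.

## 4 Practical implementation

The forecast is computed in three steps.

1. Calculate $\lambda,h,b,m_0$ from $n,\alpha,\beta$, and form the weighted lag vectors $X_i$.
2. Estimate $M_T$ by (3) for a given date, by the rule of Section 3.3 for rolling forecasts, or by $\widehat M_0$ under Assumption 5.
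3. Solve (2) and report $\widehat\theta^*X_T$.

All operations take place in the span of the data, so they need only inner products between curves. The constants $L,\tau,\kappa_p$ are not used. The exponents $\alpha$ and $\beta$ are used, and we do not address adaptation to them. We also assume centered and fully observed curves.

## Appendix A. Additional results

**Lemma 1.** The process in Example 1 satisfies Assumption 4 with suitable constants.

*Proof.* Each $\xi\in\mathcal S_n$ is a sum of independent centered linear functionals of the $\eta_s$. Hence (a) follows from the Marcinkiewicz–Zygmund and Minkowski inequalities.

For (b), write $\xi_i=\sum_s\xi_{is}$ and $Y_i=\sum_sY_{is}$, with terms linear in $\eta_s$. Put $c_m=\sup_t\|A_m(t)\eta_0\|_2$ and $U_{ss'}=\sum_i\xi_{is}Y_{is'}$. The $U_{ss}$ are independent, and
$$\sum_s\|U_{ss}\|_2^2\le\sum_s\Big(\sum_i\|\xi_{is}\|_4\|Y_{is}\|_4\Big)^2\lesssim\sum_mc_m^2\sum_i\|\xi_i\|_2^2.$$
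Off-diagonal terms with different unordered index pairs are orthogonal. The second moment of their sum is therefore at most
$$2\sum_{s\ne s'}\|U_{ss'}\|_2^2\le2\sum_{i,k}\mathbb E(\xi_i\xi_k)\,\mathbb E\langle Y_i,Y_k\rangle\le2\Big(\sum_mc_m\Big)^2\sum_i\|\xi_i\|_2^2.\qquad\square$$

From now on the mechanism belongs to $\mathcal P$. We record four facts.

*Moments.* Expanding in an orthonormal basis, Assumption 4(a) and Minkowski's inequality give $\|VZ_i\|_p\le\kappa_p\|VZ_i\|_2$ for any deterministic operator $V$. Apply Assumption 4(b) to each coordinate of $V_iX_i$ and each lag in $Z_i$. Since $\sum_jw_j^2<\infty$, this gives
$$\operatorname{Var}\Big(\sum_iV_iX_i\otimes Z_i\Big)\lesssim\sum_i\operatorname{tr}(V_i\Gamma_iV_i^*)\tag{5}$$
for deterministic operators $V_i$.

*Coupling.* Form $Z_i'=(Y_i',X_i')$ by replacing the $\eta_s$, $s\le i-2b$, with fresh copies, chosen separately for each $i$. Then $Z_i'$ has the law of $Z_i$. The $Z_i'$ in one residue class modulo $2b$ are independent, and
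$$\|Z_i-Z_i'\|_2\lesssim\lambda^2,\qquad\|X_i\otimes Z_i-X_i'\otimes Z_i'\|_2\lesssim\lambda.\tag{6}$$
The first bound follows from Assumption 3 and (1). The second follows from Hölder's inequality and $\|\cdot\|_3\le\|\cdot\|_2^{1/2}\|\cdot\|_6^{1/2}$. Both also hold if the replacement stops at an earlier index.

*Smoothness.* Put $w_0=1$, and for $t\in[1/4,1]$ let $Z(t)=(w_jY_{-j}(t-j/n))_{0\le j\le b}$. Then $Z(t_i)$ has the law of $Z_i$. Define $X(t)$, $\Gamma(t)$ and $M(t)$ accordingly. The maps $Z$ and $M$ have bounded $\mathcal C^\beta$ norms, with respect to $\|\cdot\|_2$ and $|\cdot|$ respectively.

*Polynomial weights.* Let a block $I$ have length $m>\ell$, and let $t$ be within $O(m/n)$ of $I/n$. The least squares weights $k_i$ for evaluation at $t$ satisfy
$$|k_i|\lesssim1/m,\qquad\sum_{i\in I}k_i\pi(t_i)=\pi(t)\quad\text{whenever }\deg\pi\le\ell.\tag{7}$$
Indeed, after rescaling the block to $[0,1]$, the normalized Gram matrix of the monomials is positive definite and has a positive definite limit.

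The next lemma shows that the increments of $X$ are nearly low-dimensional, although Assumption 2 concerns only one time at a time.

**Lemma 2.** Let $a=\alpha-(\alpha-1)/\beta$, and let $\mathcal T\subset[1/4,1]$ be an interval of length $u$. For each $k\ge1$ there are projections $P_1,P_2$ of rank at most $k$ such that, for all $t,t'\in\mathcal T$,
$$\|P_1^\perp X(t)\|_2^2\lesssim k^{1-\alpha}+u^{2\beta},\qquad\|P_2^\perp\{X(t)-X(t')\}\|_2^2\lesssim u^2k^{1-a}+u^{2\beta}.$$

*Proof.* For bounded $k$, the zero projection works. It therefore suffices to find projections of rank $O(k)$.

For fixed $t$, project the $j$th component of $X(t)$ onto its leading $\lfloor kw_j^{2/\alpha}\rfloor$ eigenvectors. The total rank is $O(k)$. The remaining mean square is at most a constant times
$$\sum_{j:\,w_j>0}w_j^2(kw_j^{2/\alpha})^{1-\alpha}\lesssim k^{1-\alpha}.$$

Now let $\mathcal T\subset\mathcal T'\subset[1/4,1]$, where $\mathcal T'$ is an interval of length $u'>0$. Let $P$ project onto the sum of these subspaces at $\ell+1$ equally spaced points of $\mathcal T'$. Let $\pi$ be the Taylor polynomial of $X$ at a point of $\mathcal T$. Since $\|X-\pi\|_2\lesssim u'^\beta$ on $\mathcal T'$, Lagrange interpolation gives
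$$\|P^\perp\pi(t)\|_2+u'\|P^\perp\pi'(t)\|_2\lesssim k^{(1-\alpha)/2}+u'^\beta,\qquad t\in\mathcal T'.$$
Taking $u'=u$ proves the first bound.

For the second, take $u'=\max\{u,\frac12k^{-(\alpha-1)/(2\beta)}\}$. Then $\|P^\perp\pi'\|_2\lesssim u^{\beta-1}+k^{(1-a)/2}$. Integrate from $t'$ to $t$, and use $\|X-\pi\|_2\lesssim u^\beta$ on $\mathcal T$. $\square$

**Lemma 3.** Use the tuning for Theorem 1 or 2. Let $I\subset[n/4,n]$ be a block of length $m$, where $m_0\le m\lesssim nh$.

(a) $\operatorname{tail}_N(\Gamma_I)\lesssim N\lambda$, and $\mu_k(\Gamma_I)\lesssim k^{-\alpha}+\lambda^2$ for all $k$.

(b) If $t$ is within $O(m/n)$ of $I/n$, then $\Gamma(t)\lesssim\Gamma_I+\lambda$ and $\operatorname{tr}\{(\Gamma_I+\lambda)^{-1}\Gamma(t)\}\lesssim N$.

(c) If $|t-t'|\lesssim\sqrt\lambda$, then $\Gamma(t)+\lambda\asymp\Gamma(t')+\lambda$.

(d) Let $\beta>2$ and $\epsilon^2=\sqrt\lambda/h$, so that $\epsilon\to0$. With probability $1-O(\lambda^2)$,
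$$-\epsilon(\Gamma_I+\lambda)\preceq\widehat\Gamma_I-\Gamma_I\preceq\epsilon(\Gamma_I+\lambda).$$

*Proof.* (a) Lemma 2 gives $\operatorname{tail}_k(\Gamma_I)\lesssim k^{1-\alpha}+\lambda^2$. Also $k\mu_{2k}\le\operatorname{tail}_k$.

(b) By (7), $X(t)=\sum_ik_iX(t_i)+R$ with $\|R\|_2\lesssim\lambda$. The Cauchy–Schwarz inequality gives $\Gamma(t)\lesssim\Gamma_I+\operatorname{Cov}R$. Moreover, $\operatorname{tr}\{(\Gamma_I+\lambda)^{-1}\Gamma_I\}\le N+\operatorname{tail}_N(\Gamma_I)/\lambda$. Both claims follow.

(c) This follows from the Lipschitz continuity of $X$ and the inequality
$$\Gamma(t)\preceq2\Gamma(t')+2\operatorname{Cov}\{X(t)-X(t')\}.\tag{8}$$

(d) Put $\widetilde X_i=(\Gamma_I+\lambda)^{-1/2}X_i'$. By (b), $\|\operatorname{Cov}\widetilde X_i\|\lesssim1$ and $\|\widetilde X_i\|_{2p}\lesssim\sqrt N$ for each fixed $p$. By (1), every residue class modulo $2b$ in $I$ has size $s\gtrsim nh\sqrt\lambda\gtrsim N/\sqrt\lambda$.

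Let $E$ be the operator norm of the centered average of $\widetilde X_i\otimes\widetilde X_i$ over one class. We have $\|\max_i|\widetilde X_i|\|_{2p}\lesssim n^{1/(2p)}\sqrt N$. Symmetrization, Lemma 5 and the Cauchy–Schwarz inequality give
$$\|E\|_p\lesssim\delta(1+\|E\|_p)^{1/2},\qquad\delta^2=n^{1/p}\sqrt\lambda\log n.$$
For large fixed $p$ we have $\delta\to0$, and hence $\|E\|_p\lesssim\delta$. By convexity, the same bound holds for the centered average over all of $I$. Its norm therefore exceeds $\epsilon/3$ with probability $O(n^{1/2}(h\log n)^{p/2})$. This is $O(\lambda^2)$ for $p$ large enough.

By (6) and Markov's inequality, $m^{-1}\sum_{i\in I}|X_i-X_i'|^2\le\epsilon^2\lambda/100$ except with probability $O(\lambda^3/\epsilon^2)=O(\lambda^2)$. Suppose both good events occur, and let $\langle v,(\Gamma_I+\lambda)v\rangle=1$. The empirical root mean squares of $\langle X_i,v\rangle$ and $\langle X_i',v\rangle$ then differ by at most $\epsilon/10$. The latter is at most $\sqrt2$, so their squares differ by at most $\epsilon/3$. $\square$

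## Appendix B. Technical proofs of main results

### B.1 Proof of the results in Section 2

We prove the lower bounds here. Let $(e_k)_{k\ge0}$ be an orthonormal basis of $\mathbb H$. Let $\eta_i=(u_i,z_{i1},z_{i2},\dots)$ have i.i.d. standard normal entries. Partition $[0,1]$ into cells, and let the signs $\omega_k(t)\in\{-1,1\}$ be constant on each cell. Consider
$$Y_i(t)=c_0\Big[u_{i-1}e_0+\sum_{k\ge1}\sigma_k(t)\{z_{ik}+\omega_k(t)\gamma_k(t)u_i\}e_k\Big],\tag{9}$$
where $\sigma_k>0$, $\sigma_k^2\lesssim k^{-\alpha}$ and $\sum_k\gamma_k^2\le1$.

For a small constant $c_0>0$, Assumptions 2–4 hold. The covariance is a bounded rank-one perturbation of a diagonal operator, which gives Assumption 2. The series is Gaussian and depends only on $\eta_i$ and $\eta_{i-1}$, which gives Assumptions 3 and 4(a). Isserlis' formula bounds the variance in Assumption 4(b) by $2\sum_{i,k}\mathbb E(\xi_i\xi_k)\mathbb E\langle Y_i,Y_k\rangle$, and only the terms with $i=k$ are nonzero.

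**Lemma 4.** Fix $T$ and a forecast $f$, and put $t=t_{T-1}$. Let $\mathcal K$ be the set of $k$ such that $\sum_i\gamma_k(t_i)^2\le1$, where the sum runs over $i<T$ with $t_i$ in the cell of $t$. Let $\omega^k$ be $\omega$ with its $k$th sign reversed on that cell. Then there are $\Delta_k\ge0$ such that
$$\Delta(\omega):=\mathbb E|f-\mathbb E(Y_T\mid Y_1,\dots,Y_{T-1})|^2\ge\sum_k\Delta_k(\omega),$$
$$\Delta_k(\omega)+\Delta_k(\omega^k)\gtrsim\gamma_k(t)^2\qquad(k\in\mathcal K).$$
If $\sum_k\gamma_k(t)^2/\sigma_k(t)^2\le w_1^2$, then $\Delta(\omega)=\mathcal E_T(f)$.

*Proof.* Let $v=(\omega_k(t)\gamma_k(t))_k$. The data are equivalent to two independent parts. One is $x=(z_{T-1,k}+v_ku_{T-1})_k$. The other, $\mathcal D$, consists of $Y_1,\dots,Y_{T-2}$ and $u_{T-2}$. Gaussian conditioning gives
$$\mathbb E(Y_T\mid Y_1,\dots,Y_{T-1})=\frac{c_0\langle v,x\rangle}{1+|v|^2}\,e_0,\qquad x_k=\frac{\langle Y_{T-1},e_k\rangle}{c_0\sigma_k(t)}.$$
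This proves the last assertion.

With respect to the law of a standard normal sequence $z$, the law of $x$ has density
$$(1+|v|^2)^{-1/2}\exp\Big\{\frac{\langle v,z\rangle^2}{2(1+|v|^2)}\Big\}\ge2^{-1/2}.$$
Write $\langle f,e_0\rangle=c_0g(\mathcal D,x)$ and $g_k(\mathcal D)=\mathbb E_z\{g(\mathcal D,z)z_k\}$. Set $g_k=0$ where $g(\mathcal D,\cdot)$ is not square integrable. The density bound and Bessel's inequality give the first claim, with
$$\Delta_k(\omega)=2^{-1/2}c_0^2\,\mathbb E_\omega\Big(g_k(\mathcal D)-\frac{v_k}{1+|v|^2}\Big)^2 .$$

Conditioning on the $u_i$ shows that the Kullback–Leibler divergence between the laws of $\mathcal D$ under $\omega$ and $\omega^k$ is at most $2\sum_i\gamma_k(t_i)^2\le2$. The two target values in $\Delta_k$ differ by at least $|\gamma_k(t)|$. Lemma 7 gives the second claim. $\square$

In particular, under independent uniform signs, the mean of $\Delta$ is at least a constant times $\sum_{k\in\mathcal K}\gamma_k(t)^2$. Below, $c_1>0$ is a sufficiently small constant.

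**The smoothness-dependent lower bounds.** Take $\lambda,h,N$ from the tuning for Theorem 2 or Theorem 3, so that $nh\lambda\asymp N$. Use cells of length $h$ centered at $1,1-h,1-2h,\dots$. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/4,1/4]$. On the cell with center $t^*$, set
$$\sigma_k=\max(k,N)^{-\alpha/2},\qquad\gamma_k(t)=c_1\sqrt{\lambda/N}\,\chi\Big(\frac{t-t^*}h\Big)\mathbf 1\{k\le N\}.$$

The square-summable sequence $v(t)=(\omega_k(t)\gamma_k(t))_k$ has $\mathcal C^\beta$ norm $O(c_1\sqrt\lambda h^{-\beta})$. Since $\sigma_k\asymp\sqrt\lambda$ for $k\le N$ and $h^\beta\ge\lambda$, Assumption 1 holds. Also $\sum_k\gamma_k^2/\sigma_k^2\lesssim c_1^2$. On each cell, $\sum_i\gamma_k(t_i)^2\lesssim c_1^2nh\lambda/N\lesssim c_1^2$.

By Lemma 4, the mean of $\mathcal E_T(f_T)$ over the signs is at least a constant times $\lambda$ whenever $t_{T-1}$ lies in the middle half of a cell. This covers $T=n$ and a positive fraction of the times in $(n/2,n]$. At all other times $\mathcal E_T\ge0$. The tuning for Theorem 2 thus gives its lower bound and the second term in Theorem 1.

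With the tuning for Theorem 3, $v$ has $\mathcal C^\beta$ norm $O(c_1)$. The function in Assumption 5 has the form
$$V(t)=\sum_i\big\{|x_i|^2+(y_i+\langle x_i,v(t)\rangle)^2\big\}$$
for deterministic sequences $x_i$ and scalars $y_i$. It differs from the constant $V_0=\sum_i(|x_i|^2+y_i^2)$ by $O(c_1V_0)$ in $\mathcal C^\beta$ norm. Since $L\ge2$, Assumption 5 holds. This proves the lower bound in Theorem 3.

**The $n^{-2/3}$ bound and Proposition 1.** Use one cell. Given positive integers $n_k$, put $\varrho_k=n_k^{-1/3}$ and
$$\sigma_k(t)=2^{-k}(\varrho_k+1-t),\qquad\gamma_k(t)=\frac{c_14^{-k}\varrho_k^2}{\varrho_k+1-t}.$$
The products $\sigma_k\gamma_k$ are constant, so (9) is affine in $t$ and belongs to $\mathcal P$. Its covariance operators are injective, with geometrically decaying eigenvalues. Also $\gamma_k/\sigma_k\le c_12^{-k}$. For $n=T=n_k$,
$$\sum_{i<n}\gamma_k(t_i)^2\le n\varrho_k^4\int_0^\infty\frac{ds}{(\varrho_k+s)^2}=1,\qquad\gamma_k(t_{n-1})^2\gtrsim16^{-k}n_k^{-2/3}.$$

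By Lemma 4, there is a constant $c>0$ such that the set of signs with $\mathcal E_{n_k}(f_{n_k})\ge c\,16^{-k}n_k^{-2/3}$ has probability at least $1/2$. Taking $k=1$ and $n_1=n$ completes the lower bound in Theorem 1.

For Proposition 1, choose $n_k\uparrow\infty$ with $16^k\delta_{n_k}\to0$. By the reverse Fatou lemma, some $\omega$ belongs to infinitely many of these sets. $\square$

**Necessity of a bound on the kernels.** Take one cell, $\sigma_k=k^{-\alpha/2}$ and $\gamma_k=n^{-1/2}\mathbf 1\{k\le n\}$. The series is stationary and belongs to $\mathcal P_0$. Its conditional mean is given by a rank-one operator, yet Lemma 4 shows that $\sup_\omega\Delta(\omega)\gtrsim1$.

### B.2 Proof of the results in Section 3

**Proof of Proposition 2.** Existence follows from the fixed-point argument for variational inequalities [12]. Consider the unit ball of the finite-dimensional span of the $X_i\otimes Y_{i'}$. Map $\theta$ to the projection onto this ball of $\theta-(\widehat\Lambda\theta-\widehat D)$. Brouwer's theorem gives a fixed point, and a fixed point solves (2).

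Let $R(\theta)=\mathbb E|Y_T-\theta^*X_T|^2$ for deterministic $\theta$. For $|\theta|\le1$, put $v=\widehat\theta-\theta$. By (2), $\langle\widehat\Lambda\widehat\theta-\widehat D,v\rangle=-\nu\langle\widehat\theta,v\rangle\le0$. With $e=(\Gamma_T-\widehat\Lambda)\widehat\theta-(D_T-\widehat D)$, it follows that
$$\begin{aligned}
R(\widehat\theta)-R(\theta)&=2\langle\Gamma_T\widehat\theta-D_T,v\rangle-\langle v,\Gamma_Tv\rangle\\
&\le2\langle e,v\rangle-\langle v,\Gamma_Tv\rangle\\
&\le|(\Gamma_T+\lambda)^{-1/2}e|^2+\lambda|v|^2\\
&\le2|(\Gamma_T+\lambda)^{-1/2}(\widehat M-M_T)|^2+4\lambda.
\end{aligned}$$
The left-hand side is also bounded by a constant.

The vector $Z_T'$ is independent of $\widehat\theta$. Hence (6) and $|\widehat\theta|\le1$ give $\mathbb E|Y_T-\widehat\theta^*X_T|^2=\mathbb ER(\widehat\theta)+O(\lambda^2)$.

Finally, deleting the lags beyond $b$ changes any predictor from $\Psi$ by at most a constant times $(\sum_{j>b}w_j^2)^{1/2}\lesssim b^{1/2-\tau}\le\lambda$ in $\|\cdot\|_2$. Its risk therefore changes by $O(\lambda)$. $\square$

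**Proof of Proposition 3.** Put
$$\Sigma=\Gamma_{I_0}+\lambda,\qquad S=\Sigma^{-1/2},\qquad B_j=S\Gamma_{I_j}S,\qquad E_j=S(\widehat M_j-M_T).$$
By Lemma 3(c), $\Sigma\asymp\Gamma_T+\lambda$, so it suffices to control $S(\widehat M-M_T)$. From (5), (7) and the smoothness of $M$,
$$|\mathbb EE_j|\lesssim\lambda^{-1/2}(m_j/n)^\beta,\qquad\operatorname{Var}(WE_j)\lesssim\operatorname{tr}(WB_jW^*)/m_j\tag{10}$$
for every deterministic $W$. Since $m_J\asymp nh$, we have $\sum_j|\mathbb EE_j|\lesssim\sqrt\lambda$.

If $\beta\le2$, then $J=0$. Lemma 3(b) and (1) give $\|E_0\|_2^2\lesssim\lambda+N/(nh)\lesssim\lambda$, as required. We therefore assume $\beta>2$, so that $m_0\asymp n\sqrt\lambda$.

*Step 1: few directions need a short window.* Let $K_j$ be the number of eigenvalues of $B_j$ that exceed $3$. Let $\Xi_j$ be the average of $\operatorname{Cov}\{X(t_i)-X(t_{i'})\}$ over $i\in I_j$ and $i'\in I_0$. By (8), Lipschitz continuity and Lemma 2,
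$$B_j\preceq2B_0+2S\Xi_jS,\qquad\operatorname{tr}\Xi_j\lesssim4^j\lambda,\qquad\operatorname{tail}_k(\Xi_j)\lesssim4^j\lambda k^{1-a}+\lambda^2.\tag{11}$$
We have $B_0\preceq\mathrm{Id}$ and $\|S\|^2\le1/\lambda$. If $K_j\ge2k$, the min–max principle therefore gives $\mu_{2k}(\Xi_j)>\lambda/2$. Hence $k\lambda/2\le\operatorname{tail}_k(\Xi_j)$, which forces $k^a\lesssim4^j$. Thus
$$K_j\lesssim4^{j/a}.\tag{12}$$

*Step 2: the estimator with population weights.* Put $W_j=\phi(B_j)-\phi(B_{j+1})$ for $j<J$, and $W_J=\phi(B_J)$. Since $\phi(B_0)=\mathrm{Id}$,
$$E^\circ:=E_0+\sum_{j=1}^J\phi(B_j)(E_j-E_{j-1})=\sum_{j=0}^JW_jE_j.$$
As $\|W_j\|\le1$, we have $|\mathbb EE^\circ|\lesssim\sqrt\lambda$.

For $j<J$, the rank of $W_j$ is at most $K_j+K_{j+1}$. The windows are nested, so $B_j\preceq2B_{j+1}$. Together with $x\phi(x)^2\le4$, this gives $\|W_jB_j^{1/2}\|\lesssim1$. Hence (12) yields $\operatorname{tr}(W_jB_jW_j)\lesssim4^{j/a}$.

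For the last window, Lemma 3(a) gives $\operatorname{tr}(W_JB_JW_J)\le4N+\operatorname{tail}_N(\Gamma_{I_J})/\lambda\lesssim N$. By (10) and the triangle inequality,
$$\|E^\circ\|_2\lesssim\sqrt\lambda+\sqrt{N/(nh)}+m_0^{-1/2}\sum_{j<J}2^{j(1/a-1/2)}.$$

If $a>2$, the last term is $O(m_0^{-1/2})$. This is $O(\sqrt\lambda)$ because $\lambda\ge n^{-2/3}$.

If $a\le2$, its square is at most a constant times $J^24^{J/a}/(nh)$. Here $4^{J/a}\le\lambda^{-(1-2/\beta)/a}$ and $J=O(\log n)$. The strict inequality $(1-2/\beta)/a<1/\alpha$ therefore gives $J^24^{J/a}\lesssim N$. In both cases (1) yields $\|E^\circ\|_2\lesssim\sqrt\lambda$.

*Step 3: estimated weights.* The event that Lemma 3(d) holds for all of $I_0,\dots,I_J$ has probability $1-O(\lambda)$. Work on this event, and put $F=(S\widehat\Sigma S)^{1/2}$ and $\widehat B_j=S\widehat\Gamma_{I_j}S$. Then $\|F-\mathrm{Id}\|\lesssim\epsilon$, and $F^2+\widehat B_j$ lies between $(1-2\epsilon)(\mathrm{Id}+B_j)$ and $(1+2\epsilon)(\mathrm{Id}+B_j)$. Consequently,
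$$\|F(F^2+\widehat B_j)^{-1}F-(\mathrm{Id}+B_j)^{-1}\|\lesssim\epsilon.$$

Write $\phi(x)=g(1/(1+x))$, with $g$ smooth and compactly supported on $\mathbb R$. By polar decomposition, $\widehat\Sigma^{1/2}=\Sigma^{1/2}FO$ for an orthogonal operator $O$. Therefore
$$S\widehat U_jS^{-1}=F\phi(F^{-1}\widehat B_jF^{-1})F^{-1}=F\,g\big(F(F^2+\widehat B_j)^{-1}F\big)F^{-1}.$$
Lemma 6 now gives $\|S\widehat U_jS^{-1}-\phi(B_j)\|\lesssim\epsilon$. Thus, on this event,
$$|S(\widehat M-M_T)|\lesssim|E^\circ|+\epsilon\sum_j|E_j|.$$
This bound is pathwise, so the weights need not be independent of the $E_j$.

By (11) and Lemma 3(b), $\operatorname{tr}B_j\lesssim N+4^j$. We also have $2^J\le\epsilon^{-2}$, $1/m_0\le\lambda$ and, by (1), $N/m_0\lesssim\lambda\epsilon^{-2}$. Hence (10) gives
$$\sum_j\|E_j\|_2\lesssim\sqrt\lambda+\sqrt{N/m_0}+\sqrt{2^J/m_0}\lesssim\sqrt\lambda/\epsilon.$$
The good event thus contributes $O(\lambda)$ to $\mathsf L_T$. So does its complement, because the loss is bounded by one. $\square$

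**Proof of Remark 1.** Take $b=\lceil C\log n\rceil$, with $C$ so large that the coupling and lag truncation errors are $O(n^{-4})$. The $Z_i'$ are $2b$-dependent. Assumption 4(a) gives $\|V_iX_i\otimes Z_i\|_2^2\lesssim\operatorname{tr}(V_i\Gamma_iV_i^*)$. Hence (5) holds with right-hand side
$$b\sum_i\operatorname{tr}(V_i\Gamma_iV_i^*)+n^{-4}\Big(\sum_i\|V_i\|\Big)^2.$$
The last term is negligible in the proof of Proposition 3, where $\sum_i\|V_i\|\lesssim\lambda^{-1/2}$. Assumption 4(b) was used only through (5), and a smaller $b$ only enlarges the residue classes in Lemma 3(d). The proofs of Propositions 2 and 3 therefore give the bound $\lambda\log n$. $\square$

**Proof of Proposition 4.** Let $Z^\circ(t)=(w_jY_{-j}(t))_{0\le j\le b}$, and define $X^\circ,\Gamma^\circ,M^\circ$ accordingly. Since $\sum_jj^2w_j^2<\infty$, we have $\|Z(t)-Z^\circ(t)\|_2\lesssim1/n\le\lambda$. Thus $M-M^\circ$ and $\Gamma-\Gamma^\circ$ are $O(\lambda)$ in trace norm. In particular, we may measure the error with $S=(\Gamma^\circ(1)+\lambda)^{-1/2}$.

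Assumption 5 gives $\Gamma^\circ(t)\preceq L\Gamma^\circ(1)$. Together with Lemma 2 at the single point $t=1$, this yields $\operatorname{tr}(S\Gamma_iS)\lesssim N$. By (5), $\operatorname{Var}(S\widehat M_0)\lesssim N/(nh)\lesssim\lambda$.

By polarization in Assumption 5, the $\mathcal C^\beta$ norm of $t\mapsto\langle v,M^\circ(t)e\rangle$ is at most $L\|\langle X^\circ(1),v\rangle\|_2\|\langle Z^\circ(1),e\rangle\|_2$. Take $v=Sv'$ with $|v'|=1$ and use (7). This gives
$$\Big|S\Big\{\sum_ik_iM^\circ(t_i)-M^\circ(1)\Big\}e\Big|\lesssim h^\beta\|\langle Z^\circ(1),e\rangle\|_2.$$
Square and sum over an orthonormal basis of vectors $e$. The result is $O(h^{2\beta})=O(\lambda)$. Returning from $M^\circ$ to $M$ adds $O(\lambda)$ to the squared bias. $\square$

**Proof of Proposition 5.** There are $O(1/h)$ values of $q_0$. It suffices to show that the targets sharing one value have total loss $O(nh\lambda)$. Renumber the blocks so that $q_0=Q$. Then $Q\le q<2Q$, and (4) uses blocks $1,\dots,q$. Blocks ending after $n$ are omitted.

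If Lemma 3(d) fails for $\mathcal I_{r-1}$, replace $\Omega_r$ by $(\Gamma_{\mathcal I_{r-1}}+\lambda)^{-1}$. This changes the estimators with probability $O(Q\lambda^2)=O(\lambda)$. By Lemma 3(c), we now always have
$$\Omega_r\asymp(\Gamma(t)+\lambda)^{-1}\quad\text{for }t\text{ within }O(\sqrt\lambda)\text{ of }\mathcal I_r/n.\tag{13}$$

*Step 1: decomposition.* In this proof, form $(Z_i')_{i\in\mathcal I_r}$ by replacing the $\eta_s$, $s\le\max\mathcal I_{r-1}$, with one fresh sequence for the whole block. The coupled block has the law of the original one. It is independent of the $\sigma$-field $\mathcal G_{r-1}$ generated by those $\eta_s$ and the earlier fresh sequences. The weight $\Omega_r$ is $\mathcal G_{r-1}$-measurable.

Let $\pi^*$ be the Taylor polynomial of $M$ at the first time $t^*$ of $\mathcal I_1/n$. By (6),
$$X_i\otimes Z_i=\pi^*(t_i)+\zeta_i+R_i,\qquad\zeta_i=X_i'\otimes Z_i'-M_i,\qquad\|R_i\|_2\lesssim\lambda.$$
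Define
$$\Phi_i(x_0,\dots,x_\ell)=\sum_{l=0}^\ell\Big(\frac{t_i-t^*}h\Big)^lx_l,\qquad A_r=\sum_{i\in\mathcal I_r}\Phi_i^*\Omega_r\Phi_i,\qquad G_q=\sum_{r\le q}A_r.$$
The coefficient vector $d_q$ of $\widehat\pi_q-\pi^*$ solves
$$G_qd_q=\sum_{r\le q}y_r,\qquad y_r=\sum_{i\in\mathcal I_r}\Phi_i^*\Omega_r(\zeta_i+R_i).$$
Use this equation to define $d_q$ for $1\le q<Q$ as well.

By (7) and (13), a target served by block $q$ has loss at most a constant times $\lambda+m_0^{-1}\mathbb E\langle d_q,A_qd_q\rangle$. Each block serves $O(m_0)$ targets, and $nh\lambda\asymp N$. It remains to prove that
$$\sum_{q\ge Q}\mathbb E\langle d_q,A_qd_q\rangle\lesssim N.\tag{14}$$
Given the weights, $d_q$ is linear in $(\zeta_i,R_i)$. We may therefore treat these two inputs separately.

*Step 2: a recursion.* We use the quadratic potential and log-determinant method of Lai and Wei [15]. Let $V_q=\langle d_q,G_qd_q\rangle$ and $V_0=0$. The identity $G_qd_q=G_{q-1}d_{q-1}+y_q$ and the Cauchy–Schwarz inequality give
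$$V_q+\langle d_q,A_qd_q\rangle\le V_{q-1}+2\langle d_q,y_q\rangle.\tag{15}$$

For the input $R_i$, we have $2\langle d_q,y_q\rangle\le\frac12\langle d_q,A_qd_q\rangle+2\lambda^{-1}\sum_{i\in\mathcal I_q}|R_i|^2$. Summing (15) bounds its contribution to (14) by $O(nh\lambda)=O(N)$.

For the input $\zeta_i$, the $y_r$ are martingale differences, and $G_q$ is $\mathcal G_{q-1}$-measurable. Hence $\mathbb E\langle d_q,y_q\rangle=\mathbb E\langle y_q,G_q^{-1}y_q\rangle$. By (15), the contribution to (14) is at most
$$2\mathbb EV_Q+2\sum_{q>Q}\mathbb E\langle y_q,G_q^{-1}y_q\rangle.\tag{16}$$

*Step 3: reduction to $N$ dimensions.* Let $\bar\Gamma$ be the average of $\Gamma_i$ over the smallest block that contains all blocks in use. Let $P$ project onto its leading $N$ eigenvectors. By Lemma 3(a) and (b), $\|P^\perp\Gamma_iP^\perp\|\lesssim\lambda$ throughout this stretch. It follows that $\Gamma_i+\lambda\asymp P\Gamma_iP+\lambda$, and so
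$$\Omega_r\asymp\bar\Omega_r:=(P\Gamma_{\mathcal I_r}P+\lambda)^{-1}.$$

Define $\bar A_r$ and $\bar G_q$ using $\bar\Omega_r$. They are deterministic and commute with $P$, where operators on $\mathbb H^b$ act on each polynomial coefficient. The points $(t_i-t^*)/h$ from the first $Q$ blocks are asymptotically equidistributed on $[0,1]$. Lemma 3(b) therefore gives
$$nh\,(P\bar\Gamma P+\lambda)^{-1}\lesssim\bar G_q\lesssim nh/\lambda,\qquad q\ge Q.\tag{17}$$

Now replace $G_q^{-1}$ by $\bar G_q^{-1}$ in (16), at the cost of a constant. Use the orthogonality of the $y_r$ for $\mathbb EV_Q$, and apply (5) conditionally on $\mathcal G_{r-1}$. This bounds (16) by a constant times
$$\sum_r\sum_{i\in\mathcal I_r}\operatorname{tr}\big(\bar G_{r\vee Q}^{-1}\Phi_i^*\Omega_r\Gamma_i\Omega_r\Phi_i\big).\tag{18}$$

On the range of $P^\perp$, (17) gives $\bar G_{r\vee Q}^{-1}\lesssim\lambda/(nh)$. By (13) and Lemma 3(b), $\operatorname{tr}(\Omega_r\Gamma_i\Omega_r)\lesssim N/\lambda$. There are $O(nh)$ terms, so this part of (18) is $O(N)$.

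On the range of $P$, use $\Omega_r\Gamma_i\Omega_r\lesssim\bar\Omega_r$ and $1-1/x\le\log x$. With traces and determinants restricted to this range, the remaining part of (18) is at most a constant times
$$\sum_r\operatorname{tr}(\bar G_{r\vee Q}^{-1}\bar A_r)\le(\ell+1)N+\log\det(\bar G_Q^{-1}\bar G_{q_{\max}}),$$
where $q_{\max}$ is the last block in use. By (17) and Lemma 3(a), the logarithm is at most a constant times
$$N+\sum_{k\le N}\log\{1+(N/k)^\alpha\}\lesssim N.$$
This proves (14). $\square$

## Appendix C. Some auxiliary lemmas

**Lemma 5** (Rudelson's inequality; see [20, Lemma 3.5]). Let $x_1,\dots,x_s$ be vectors in a Hilbert space, let $\varepsilon_i$ be independent uniform signs, and let $p\ge2$. Then, for an absolute constant $C$,
$$\Big(\mathbb E\Big\|\sum_i\varepsilon_i\,x_i\otimes x_i\Big\|^p\Big)^{1/p}\le C\sqrt{p+\log s}\ \max_i|x_i|\ \Big\|\sum_ix_i\otimes x_i\Big\|^{1/2}.$$

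**Lemma 6.** If $g$ is smooth and compactly supported, then $\|g(A)-g(B)\|\le C_g\|A-B\|$ for all bounded self-adjoint $A,B$.

This standard fact follows from Fourier inversion and $\|e^{\mathrm isA}-e^{\mathrm isB}\|\le|s|\,\|A-B\|$.

**Lemma 7** (see [21, Lemma 2.6]). Probability measures satisfy $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Consequently, for any statistic $g$ and real numbers $x,x'$,
$$\mathbb E(g-x)^2+\mathbb E'(g-x')^2\ge\tfrac14(x-x')^2e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$
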